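# On Bootstrap Inference after Out-of-Bag Covariate Adjustment in Randomized Survival Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the bootstrap correctly measures the precision of a treatment effect adjusted with out-of-bag forest predictions. A resample contains copies of a subject, and leaving out one row leaves the other copies in. We find the resulting bootstrap limit for the two censoring-weighted adjusted estimators of Dai, Zheng and Zhang. The adjustment uses a pooled Kaplan–Meier forest whose partitions are independent of the trial data, on an arbitrary covariate space.

The bootstrap variance is consistent when the leaf size diverges. With bounded leaves it is strictly too small, even though the forest is consistent. For the first estimator this holds at every nondegenerate distribution, by a factor between $1/(e-1)$ and $1$. For the second it holds whenever treatment has no effect. Pure noise covariates can appear to remove 27% of the variance. Percentile intervals are valid for leaves of order $\sqrt n$ or larger, and for any smaller order their coverage can tend to zero. Leaving out all copies of a subject repairs both defects.

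## 1 Introduction

Baseline covariates can make the analysis of a randomized trial more precise. Wager et al. (2016) and Wu and Gagnon-Bartsch (2018) showed that a random forest can be used for this purpose, provided that each subject's prediction is computed without that subject. Dai, Zheng and Zhang (2018), henceforth DZZ, extended the idea to censored outcomes through inverse probability of censoring weighting. They proposed two adjusted estimators, $\hat\tau_2$ and $\hat\tau_3$.

DZZ state normal limit theorems for these estimators, but the intervals in their simulations come from the bootstrap. Their Table 1 contains a small anomaly. In all six forest settings without a covariate effect, the estimated standard error of $\hat\tau_2$ is below that of the unadjusted estimator, although its actual standard deviation is no smaller. With the lasso this does not happen. The table rests on only 100 replications, but it suggests a question: *does an out-of-bag adjustment survive resampling?*

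It is known that duplicated records can disturb cross-validated learners (Coyle and van der Laan, 2018). Tang and Westling (2024) give sufficient conditions for bootstrapping estimators with learned nuisance functions, including consistency of the refitted learner and a Donsker condition. Lin and Han (2026) prove validity for cross-fitted estimators when the learner is not refitted. Abadie and Imbens (2008) showed that the bootstrap fails for matching with a fixed number of matches, where the imputed outcomes are themselves inconsistent. The closest result is that of Cattaneo and Jansson (2022). They showed that resampling restores the leave-in bias of a leave-one-out kernel estimator of the average density, unless the kernel window holds many more than $\sqrt n$ observations.

Forests allow a regime that these results do not describe. By averaging over trees, a forest can be consistent and stable while its leaves stay bounded. Another subject then has vanishing weight in a prediction, but a copy shares the leaf in every tree and has weight of order one. Our contributions are the following.

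- We derive the bootstrap limit of $\hat\tau_2$ and $\hat\tau_3$ in closed form, for bounded and diverging leaves.
- We determine the sign of the variance error. With bounded leaves, tests of no treatment effect based on either estimator reject too often.
- We show that leaf size $\sqrt n$ is the exact threshold for percentile intervals to be valid throughout our class of forests.
- We prove that the familiar precaution of keeping copies together is enough at every leaf size.

Section 2 defines the estimators and resampling schemes. Section 3 gives the results, Section 4 evaluates them numerically, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2 Method

### 2.1 Notations

We observe i.i.d. records $O_i=(Y_i,\Delta_i,Z_i,X_i)$, $i=1,\dots,n$. Here $Y=T\wedge C$, $\Delta=1(T\le C)$, and $Z\in\{0,1\}$ is the assigned arm, with $P(Z=z)=\alpha_z$. The covariate $X$ takes values in any measurable space, such as $\mathbb R^{\mathbb N}$. Put
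$$\mu_z(t,x)=P(T>t\mid Z=z,X=x),\qquad G(t)=P(C>t).$$

For a generic subject, write $S(u)=\mu_Z(u,X)$, $\Lambda=-\log S$, $\Lambda_C=-\log G$ and $\mathcal Y(u)=1(Y\ge u)$. Let $N$ and $N_C$ count the observed event and the observed censoring. The corresponding martingales are
$$dM=dN-\mathcal Y\,d\Lambda,\qquad dM_C=dN_C-\mathcal Y\,d\Lambda_C .$$
We write $E_u$ for expectation given $Y\ge u$.

Fix a horizon $t_0$ and a finite signed measure $w$ on $[0,t_0]$. The target is
$$\tau=E\tau_X,\qquad \tau_X=\int\{\mu_1(t,X)-\mu_0(t,X)\}\,w(dt).$$
A point mass gives the survival difference at one time. Lebesgue measure gives the difference in restricted mean survival times.

### 2.2 Estimation

For $t\le t_0$ let
$$I=1(Y>t),\qquad A=\frac{2Z-1}{\alpha_Z},\qquad \rho=\frac{1(\Delta=1\text{ or }Y>t)}{G(Y\wedge t)}.$$
Their estimates $\hat A$ and $\hat\rho$ use the observed arm proportions and the pooled Kaplan–Meier estimator $\hat G$. Given out-of-bag predictions $p_{zi}$ of $\mu_z(t,X_i)$, the estimators of DZZ are
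$$\hat\tau_2(t)=\frac1n\sum_i\big\{p_{1i}-p_{0i}+\hat A_i(\hat\rho_iI_i-p_{Z_ii})\big\},$$
$$\hat\tau_3(t)=\frac1n\sum_i\big\{p_{1i}-p_{0i}+\hat A_i\hat\rho_i(I_i-p_{Z_ii})\big\}.$$
We put $\hat\tau_k=\int\hat\tau_k(t)\,w(dt)$ for $k=2,3$.

We aggregate trees as in Hothorn et al. (2004): the members of the leaves containing $x$ are pooled over trees, and a Kaplan–Meier curve is computed in each arm. The random partitions are independent of the trial data. They may be purely random, or grown by any rule on external data that we regard as fixed.

Let $K_n(x,x')$ be the probability that $x$ and $x'$ share a leaf, so that $K_n(x,x)=1$. With infinitely many trees and exchangeable bags, the out-of-bag prediction is
$$p_{zi}=\Phi_z\Big(\sum_{j\ne i}K_n(X_i,X_j)\,\delta_{O_j}\Big).$$
Here $\Phi_z(\nu)$ is the arm-$z$ Kaplan–Meier value at $t$ computed from the measure $\nu$, with $0/0=0$. See Scornet (2016) for this kernel representation.

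Draw $n$ rows with replacement, and let $W_i$ be the number of copies of record $i$. We compare two schemes.

- The **ordinary bootstrap** $\hat\tau_k^*$ reruns the whole procedure on these rows. The prediction for a copy of $i$ then uses the other $W_i-1$ copies, each with weight one.
- The **grouped bootstrap** $\hat\tau_k^\circ$ does the same, but omits all copies of $i$ from that prediction.

We write $E^*$ and $\mathrm{Var}^*$ for moments given the data. The symbol $o_2(1)$ denotes a term whose second moment, over both data and resampling, tends to zero.

## 3 Main results

### 3.1 Regularity Conditions

**Condition 1 (Randomization and random censoring).** $Z$ is independent of $X$, and $C$ is independent of $(T,Z,X)$. The functions $G$ and $\mu_z(\cdot,x)$ are continuous and equal one at zero. For some $\gamma>0$, we have $\alpha_z\mu_z(t_0,x)G(t_0)\ge\gamma$ for all $z$ and $x$.

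Apart from continuity, this is the setting of the efficiency comparison in DZZ.

**Condition 2 (Forest).** There are numbers $\ell_n\to\ell\in(0,\infty]$ and a function $\lambda$, bounded away from zero and infinity, such that $\kappa=K_n/\ell_n$ satisfies:

(a) $\sup_x|nE\kappa(x,X)-\lambda(x)|\to0$;

(b) $v_n:=\sup_x nE\{\kappa(x,X)^2\}=o(1/\log n)$;

(c) $nE\{\kappa(X_1,X_2)\,d(X_1,X_2)\}\to0$, where
$$d(x,x')=|\lambda(x)-\lambda(x')|+\max_z\sup_{u\le t_0}|\mu_z(u,x)-\mu_z(u,x')|.$$

Part (a) says that the leaf at $x$ holds about $\ell_n\lambda(x)$ subjects. Parts (b) and (c) make the variance and the bias of the forest vanish, with no rate required of the bias. Lemmas 1 and 2 below imply that the forest is risk consistent and jackknife compatible in the sense of Wager et al. (2016). Limits may be taken along any sequence of sample sizes.

Bounded leaves are compatible with Condition 2. Let $X$ have a continuous positive density on $[0,1]^p$, $p\ge4$, and let $\mu_z$ be jointly continuous. The centered forest halves each node along a random coordinate, down to depth $D_n\to\infty$. Take $\ell_n=n2^{-D_n}\to\ell\in(0,\infty]$, and let $\lambda$ be the density. Parts (a) and (c) hold because leaf diameters tend to zero in probability.

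For (b) we follow Klusowski (2021). Two independent leaves containing $x$ intersect in volume $2^{-D_n-\|m-m'\|_1/2}$, where $m$ and $m'$ are their multinomial vectors of split counts. Multinomial point probabilities are $O(D_n^{-(p-1)/2})$. Hence $v_n=O(D_n^{-(p-1)/2}/\ell_n)=o(1/\log n)$.

### 3.2 Asymptotics

We first describe the effect of copies on a prediction. Let
$$r(u)=\ell\,\lambda(X)\,\alpha_Z\,S(u)G(u)$$
be the expected number at risk in a subject's leaf and arm. For $m=0,1,\dots$ additional copies, define
$$\beta_m(u)=\frac{m}{m+r(u)}\exp\Big(-\int_0^u\frac{r}{m+r}\,d\Lambda\Big),\qquad b_m(u)=\frac{\int_0^u\beta_m\,d(1/S)}{1/S(u)-1}.$$
We set $0/0=0$, and $\beta_m\equiv0$ if $\ell=\infty$. Both sequences start at zero, are nondecreasing in $m$, and are at most one.

Let $J$ be an independent Poisson variable with mean one. For a bounded sequence $a=(a_m)$, write
$$\bar a=Ea_J=E(Ja_{J-1}),\qquad V(a)=\mathrm{Var}(Ja_{J-1})=E\{(J+1)a_J^2\}-\bar a^2,$$
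where the expectations are over $J$ alone. Put
$$c_2=(1-\alpha_Z)G,\qquad c_3=1-\alpha_ZG,\qquad q(u)=\frac{A}{S(u)G(u)}\int_{[u,t_0]}S(t)\,w(dt),$$
$$h_{2,m}=q,\qquad h_{3,m}=q\,(1-S)(1-b_m).$$
Finally, define
$$\psi_{k,m}(O)=\tau_X-\tau-\int_0^{t_0}q\,\{1-c_k(\beta_m-\bar\beta)\}\,dM-\int_0^{t_0}\big(h_{k,m}-E_u\bar h_k\big)\,dM_C. \tag{1}$$
Let $\phi_k$ be the same expression with $\beta\equiv0$, and hence $b\equiv0$. Set
$$\sigma_k^2=E\phi_k^2,\qquad \sigma_{*k}^2=E\,V\{\psi_{k,\cdot}(O)\}.$$

**Theorem 1.** *Under Conditions 1 and 2, for $k=2,3$,*
$$\sqrt n(\hat\tau_k-\tau)=n^{-1/2}\sum_i\phi_k(O_i)+o_2(1),$$
$$\sqrt n(\hat\tau_k^\circ-\hat\tau_k)=n^{-1/2}\sum_i(W_i-1)\phi_k(O_i)+o_2(1).$$
*Thus $\sqrt n(\hat\tau_k-\tau)$ converges to $N(0,\sigma_k^2)$, and the grouped bootstrap consistently estimates this law and its variance.*

The first expansion is the counterpart of Theorem 3 of DZZ for our forests. They reuse for $\hat\tau_3$ the censoring correction of the unadjusted estimator. That correction changes when the residual is weighted, so we derive it afresh.

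The ordinary bootstrap behaves differently: the contribution of a record is no longer proportional to its number of copies.

**Theorem 2.** *Under Conditions 1 and 2, for $k=2,3$,*
$$\sqrt n(\hat\tau_k^*-E^*\hat\tau_k^*)=n^{-1/2}\sum_i\big[W_i\psi_{k,W_i-1}(O_i)-E^*\{W_i\psi_{k,W_i-1}(O_i)\}\big]+o_2(1).$$
*In probability, the conditional law of the left side converges to $N(0,\sigma_{*k}^2)$, and $n\mathrm{Var}^*(\hat\tau_k^*)\to\sigma_{*k}^2$.*

To compare the variances we assume $E\int_0^{t_0}q^2\,dN>0$. For the survival difference at time $t$, this only says that $P(T\le t)>0$.

**Theorem 3.** *Assume Conditions 1 and 2 and $E\int_0^{t_0}q^2\,dN>0$.*

*(a) If $\ell=\infty$, then $\sigma_{*k}^2=\sigma_k^2$ for $k=2,3$.*

*(b) If $\ell<\infty$, then*
$$\frac{\sigma_2^2}{e-1}\le\sigma_{*2}^2<\sigma_2^2 .$$

*(c) If $\ell<\infty$ and $\mu_1=\mu_0$, then $\sigma_{*3}^2<\sigma_3^2$.*

The bootstrap variance of $\hat\tau_2$ is therefore consistent if and only if the leaf size diverges. With bounded leaves, its nominal 95% Wald interval has limiting coverage below 95% and at least 86.5%. For both estimators, the Wald test of no treatment effect exceeds its nominal level. These statements hold for all allocation ratios, covariate effects and censoring distributions allowed by the conditions.

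Percentile intervals also depend on where the bootstrap distribution is centered, and they need much larger leaves.

**Theorem 4.** *(a) Assume Conditions 1 and 2, $\sigma_k^2>0$, and $\liminf\ell_n/\sqrt n>0$. Then $\hat\tau_k^*-\hat\tau_k^\circ=o_p(n^{-1/2})$, and the ordinary percentile and basic bootstrap intervals have asymptotically correct coverage.*

*(b) Let $\ell_n\to\ell\in(0,\infty]$ be any sequence with $\ell_n=o(\sqrt n)$. There are a distribution and a forest satisfying Conditions 1 and 2 with this $\ell_n$ for which both intervals for the survival difference at $t_0$ have coverage tending to zero, for $k=2,3$.*

In (b), the copies bring back the smoothing bias of the forest, which the adjustment was designed to cancel.

## 4 Numerical illustration

Consider a 1:1 trial with no censoring before $t_0$, constant $\lambda$, and covariates unrelated to the outcome. Then $\hat\tau_2=\hat\tau_3$, and adjustment leaves the asymptotic variance unchanged.

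Let $r_0=r(0)$ be the expected number of subjects per arm in a leaf. Here $\beta_m=m/(m+r_0)$, so $\sigma_*^2/\sigma^2=V\{1-(\beta-\bar\beta)/2\}$. The table evaluates this formula.

| Subjects per arm in a leaf, $r_0$ | $\to0$ | 1 | 3 | 5 | 15 |
|---|---|---|---|---|---|
| Bootstrap variance / true variance | 0.724 | 0.778 | 0.847 | 0.884 | 0.946 |
| Limiting coverage of the 95% Wald interval | 90.5% | 91.6% | 92.9% | 93.5% | 94.3% |

The first ratio is $1-3/(4e)$. A fall in the bootstrap standard error after forest adjustment is thus not by itself evidence of a gain in precision.

## 5 Discussion

Consistency and jackknife compatibility of a forest do not justify the ordinary bootstrap. Copies of a subject should carry a common identifier and be left out together.

Our theorems concern pooled Kaplan–Meier forests with partitions independent of the trial data. They do not cover forests whose splits are regrown from the outcomes, as in the simulations of DZZ, so we have not proved that copies cause the anomaly in their table.

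The loss of the out-of-bag property, however, occurs for every learner. For any fixed function $\xi$, conditioning on the omitted row gives
$$E^*\Big\{\frac1n\sum_l\xi(O_l^*)\,\hat\mu^{*,-l}(X_l^*)\Big\}=\frac1n\sum_i\xi(O_i)\,E^*\hat\mu^*_{n-1}(X_i).$$
Here $\hat\mu^*_{n-1}$ is fitted to $n-1$ draws from the full sample, which includes record $i$. The right side is an in-sample average. Finding the analogue of Theorem 2 for outcome-dependent splits remains open.

## Appendix A. Additional proofs

We write $\lesssim$ for inequality up to a constant free of $n$ and $t$. The expansions are proved for $w$ a point mass at $t$. The $L^2$ norms of their remainders are bounded uniformly in $t$, so general $w$ follows from Minkowski's inequality, dominated convergence and Fubini's theorem.

Recode every record with $Y>t_0$ as $(Y,\Delta)=(t_0+1,0)$. This changes no estimator. For a signed measure on $(Y,\Delta,Z)$, let $\|\nu\|$ be the supremum of its absolute value over sets on which $Z$ and $\Delta$ are fixed and $Y$ lies in an interval.

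Let $P_x$ be the law of $(Y,\Delta,Z)$ given $X=x$. Put $\epsilon_n=1/\ell_n$, $\epsilon=1/\ell$, $\kappa_{ij}=\kappa(X_i,X_j)$, and
$$\bar\nu_x=\lambda(x)P_x,\qquad \nu_i=\sum_{j\ne i}W_j\kappa_{ij}\delta_{O_j},\qquad \nu_i^+=\nu_i+(W_i-1)\epsilon_n\delta_{O_i}.$$
Let $\nu_i^{-j}$ be $\nu_i$ without record $j$. Terms carrying a factor $W_i=0$ are zero.

The functional $\Phi_z$ is scale invariant, and $\Phi_z(\bar\nu_x)=\mu_z(t,x)$. The original estimator has $W\equiv1$ and $p_{zi}=\Phi_z(\nu_i)$. The grouped bootstrap has $p_{zi}=\Phi_z(\nu_i)$, and the ordinary bootstrap has $p_{zi}=\Phi_z(\nu_i^+)$. We drop the index $z$ when it is fixed.

Multinomial counts have bounded moments of all orders, and their empirical law tends to that of $J$. Conditioning on $W$ therefore gives
$$n^{-1}\sum_if(W_i,O_i)\to Ef(J,O)\quad\text{in probability whenever }|f(m,\cdot)|\lesssim m^2. \tag{2}$$

### Preliminary lemmas

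For a measure $\nu$, let $y(u)=\nu(Z=z,Y\ge u)$ and $H(u)=\nu(Z=z,\Delta=1,Y\le u)$. Let $d\Lambda^\nu=dH/y$, and let $S^\nu$ be the associated product-limit curve. The functions $y'$ and $H'$ refer to $\nu'$.

**Lemma 1.** *Suppose $\nu$ and $\nu'$ give mass at least $\gamma_1>0$ to $\{Z=z,Y>t_0\}$. For a record $o$, define*
$$D(o;\nu,\nu')=-1(Z_o=z)\int_0^t\frac{S^{\nu'}(u-)\,S^\nu(t)}{S^\nu(u)\,y'(u)}\,\{dN_o(u)-\mathcal Y_o(u)\,d\Lambda^\nu(u)\}.$$
*Then*
$$\Phi(\nu')-\Phi(\nu)=\int D(o;\nu,\nu')\,(\nu'-\nu)(do),\qquad |D|\le1/\gamma_1. \tag{3}$$
*On such measures with bounded total mass, $\Phi$ and $D(o;\cdot,\cdot)$ are Lipschitz for $\|\cdot\|$, uniformly in $o$ and $t$.*

*Proof.* Duhamel's equation (Gill and Johansen, 1990) states that
$$S^{\nu'}(t)-S^\nu(t)=-\int_0^tS^{\nu'}(u-)\frac{S^\nu(t)}{S^\nu(u)}\,d(\Lambda^{\nu'}-\Lambda^\nu)(u).$$
Substituting $y'\,d(\Lambda^{\nu'}-\Lambda^\nu)=d(H'-H)-(y'-y)\,d\Lambda^\nu$ gives the identity in (3).

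The two parts of $D$ have opposite signs. Each is at most $1/\gamma_1$ in size, because $\int_0^t\{S^\nu(t)/S^\nu(u)\}\,d\Lambda^\nu=1-S^\nu(t)$.

When total masses are bounded, the functions $y$, $1/y$, $H$, $S^\nu$ and $1/S^\nu$ are monotone and uniformly bounded on $[0,t_0]$. All integrands above then have uniformly bounded variation. Integration by parts gives the Lipschitz bound, first for $\Phi$ and then for $D$. ∎

We write $\dot\Phi(o;\nu)=D(o;\nu,\nu)$.

**Lemma 2.** *Let $W\equiv1$, or let $W$ count $n$ or $n-1$ uniform draws. Then $E\|\nu_1-\bar\nu_{X_1}\|^2\to0$. Moreover, for some $\gamma_1>0$, the event*
$$\mathcal E=\{\nu_i^{-j}(Z=z,Y>t_0)\ge\gamma_1\text{ for all }i,j,z\}$$
*has probability $1-O(n^{-s})$ for every $s$.*

*Proof.* Condition on $(W,X_1)$. The mean of $\nu_1$ is $(\sum_{j\ne1}W_j)\,E\{\kappa(X_1,X)P_X\mid X_1\}$. Integration by parts gives $\|P_x-P_{x'}\|\lesssim d(x,x')$. By Condition 2(a) and (c), this mean therefore tends to $\bar\nu_{X_1}$ in probability, and hence in $L^2$ because it is bounded.

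For the centered part, symmetrize, order the terms by $Y_j$, and apply Doob's maximal inequality. Its expected squared norm is $\lesssim E\sum_{j\ne1}W_j^2\kappa_{1j}^2\lesssim v_n$.

For the second claim, the bounded differences inequality shows that at least $n/2+3$ records are drawn, except with exponentially small probability. Given such a $W$ and $X_i$, the mass in $\mathcal E$ dominates a sum of $\lceil n/2\rceil$ independent nonnegative variables $\kappa_{il}1(Z_l=z,Y_l>t_0)$. For large $n$, their means sum to at least $2\gamma_1:=\gamma\inf\lambda/4$, and their second moments sum to at most $v_n$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method bound the probability of a sum below $\gamma_1$ by $\exp\{-\gamma_1^2/(2v_n)\}$. Condition 2(b) and a union bound finish the proof. ∎

The statistics below are bounded by powers of $n$, so the complement of $\mathcal E$ is negligible in moment calculations.

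Let $\rho^{(2)}=1$ and $\rho^{(3)}=\rho$, and put $\xi_z=1-1(Z=z)\rho^{(k)}/\alpha_z$. Then $\xi_z$ is bounded and $E(\xi_z\mid X)=0$. The limiting change in a prediction caused by $m$ copies is
$$\Gamma_m(O)=\Phi(\bar\nu_X+m\epsilon\delta_O)-\Phi(\bar\nu_X).$$
Copies also alter the influence of another record $o$. We measure this by
$$\Psi_m(x,o)=E\big[\xi\,\{\dot\Phi(o;\bar\nu_x+m\epsilon\delta_O)-\dot\Phi(o;\bar\nu_x)\}\mid X=x\big].$$

**Lemma 3.** *We have*
$$\Gamma_m=-1(Z=z)\int_0^t\frac{S(t)}{S}\,\beta_m\,dM, \tag{4}$$
$$\Psi_m(x,o)=-\frac{1(Z_o=z)}{\lambda(x)\alpha_z}\int_0^t\frac{S(t)}{SG}\,c_k\beta_m\,(dN_o-\mathcal Y_o\,d\Lambda). \tag{5}$$
*In (5), the functions $S$, $\Lambda$, $c_k$ and $\beta_m$ are evaluated at $(z,x)$. The functions $\Psi_m$ are uniformly bounded. For each $m$, $\sup_o|\Psi_m(x,o)-\Psi_m(x',o)|\lesssim d(x,x')$.*

*Proof.* Let $\nu^s=\bar\nu_x+s\delta_o$ for $s\ge0$, and mark its associated functions by $s$. By (3),
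$$\Phi(\nu^s+m\epsilon\delta_O)-\Phi(\nu^s)=-1(Z=z)\int_0^t\frac{S^s(t)}{S^s}\,\beta_m^s\,(dN-\mathcal Y\,d\Lambda^s), \tag{6}$$
where
$$\beta_m^s(u)=\frac{m\epsilon}{y^s(u)+m\epsilon}\prod_{v<u}\Big\{1-\frac{dH^s(v)}{y^s(v)+m\epsilon}\Big\}.$$
Indeed, only $u\le Y$ matters, and before such a time the copies are at risk and have not failed. Thus $\beta_m^s$ does not depend on $O$. At $s=0$ it equals $\beta_m$, which proves (4).

For $u\le t$, Condition 1 gives
$$E\{\xi1(Z=z)\mathcal Y(u)\mid X=x\}=-Sc_k,\qquad E\{\xi1(Z=z)\,dN(u)\mid X=x\}=-Sc_k\,d\Lambda. \tag{7}$$
Multiply (6) by $\xi$ and take the conditional expectation. The result is
$$-\int_0^t\frac{S^s(t)}{S^s}\,\beta_m^s\,Sc_k\,d(\Lambda^s-\Lambda),\qquad\text{where}\quad d(\Lambda^s-\Lambda)=\frac{s\,1(Z_o=z)}{y^s}(dN_o-\mathcal Y_o\,d\Lambda).$$

Now differentiate at $s=0$, using $y^0=\lambda(x)\alpha_zSG$. By Lemma 1, the difference quotients of the left side of (6) are bounded and converge to the difference of the two $\dot\Phi$ terms. Dominated convergence gives (5). The last two claims follow from (5) and integration by parts, as in Lemma 1. ∎

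We next record some censoring identities. For a bounded function $a(u)$ determined by $(Z,X)$, put $B(u)=\int_0^ua\,d(1/S)$. Then
$$\rho=1-\int_0^t\frac{dM_C}{G},\qquad \rho\int_0^t\frac aS\,dM=\int_0^t\frac{a}{SG}\,dM+\int_0^t\frac BG\,dM_C .$$
The first is the standard identity for censoring weights. For the second, the compensators on the right sum to $-B(Y\wedge t)/G(Y\wedge t)$. If the record is censored by $t$, the jump of $N_C$ cancels this term. Otherwise the two sides agree directly.

Also, $I-S(t)=-S(t)\int_0^tdM/S$ whenever $\rho\ne0$. Taking $\Gamma_m$ in the subject's own arm, we obtain
$$A\{\rho I-S(t)\}=-\int q\,dM-\int h_{2,m}\,dM_C, \tag{8}$$
$$A\rho\{I-S(t)-\Gamma_m\}=-\int q(1-\beta_m)\,dM-\int h_{3,m}\,dM_C. \tag{9}$$

Let $\hat\tau$ be any of $\hat\tau_k$, $\hat\tau_k^\circ$ and $\hat\tau_k^*$. Let $\tilde\tau$ be its version with the true $\alpha_z$ and $G$:
$$\tilde\tau=\frac1n\sum_iW_i\{A_i\rho_iI_i+\xi_1(O_i)p_{1i}-\xi_0(O_i)p_{0i}\}. \tag{10}$$

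**Lemma 4.** *We have*
$$\sqrt n(\hat\tau-\tilde\tau)=n^{-1/2}\sum_iW_i\int_0^tE_u\bar h_k\,dM_{C,i}+o_2(1),$$
*where $\beta$ and $\Gamma$ are set to zero for the original estimator and for the grouped bootstrap.*

*Proof.* Lemmas 1 and 2 give
$$n^{-1}\sum_iW_i\,|p_{Z_ii}-S_i(t)-\Gamma_{W_i-1}(O_i)|\to0\quad\text{in probability}. \tag{11}$$
Put
$$\zeta_n(v)=n^{-1}\sum_iW_i\int_0^v\frac{dM_{C,i}(u)}{P(Y\ge u)}.$$
We use the functional delta method for the Kaplan–Meier estimator and its bootstrap (van der Vaart and Wellner, 1996, Sections 3.6 and 3.9). It gives $G/\hat G-1=\zeta_n+o_p(n^{-1/2})$ uniformly on $[0,t_0]$, and $\sqrt n\zeta_n$ converges weakly to a continuous process.

Expand $\hat\tau-\tilde\tau$ to first order in the estimated weights. The coefficient of $\hat\alpha_z-\alpha_z$ is a constant times
$$n^{-1}\sum_iW_i1(Z_i=z)(\rho_iI_i-\rho_i^{(k)}p_{zi}).$$
This tends to zero by (2) and (11), because (4), (8) and (9) have mean zero given $(Z,X)$.

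The remaining term is $\int\zeta_n\,d\hat\pi$. Here $\hat\pi$ puts mass $n^{-1}W_iA_i\rho_i\{I_i-1(k=3)p_{Z_ii}\}$ at $Y_i\wedge t$. Its total variation is bounded, and for each $u\le t$,
$$\hat\pi([u,t])\to P(Y\ge u)\,E_u\bar h_k(u)\quad\text{in probability}.$$
For $k=2$ the limit is $E\{AS(t)\}$, which has the stated form. For $k=3$, weighting by $\rho$ removes the censoring. Without censoring, $I-S(t)-\Gamma_m$ is the terminal value of a martingale that equals $S(t)\{1/S(u)-1\}\{1-b_m(u)\}$ at time $u$ on $\{T>u\}$. The limit is thus $E[AS(t)\{1-S(u)\}\{1-\bar b(u)\}]$, again as stated.

Approximating $\sqrt n\zeta_n$ by step functions lets us replace $\hat\pi$ by its limit. Fubini's theorem then proves the lemma with remainder $o_p(1)$.

To obtain $L^2$ convergence, let $e_n=\|n^{-1}\sum_iW_i\delta_{O_i}-P\|$. If $e_n\le\gamma/2$, the remainder is $\lesssim\sqrt n\,e_n$, by the Lipschitz argument of Lemma 1 applied to $\hat G$. It is always bounded by a power of $n$, since every denominator used is at least $1/n$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the sampling and to the resampling, gives $\sqrt n\,e_n$ uniformly sub-Gaussian tails. The squared remainder is therefore uniformly integrable. ∎

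### Proof of Theorem 1

We first show that, for $W\equiv1$ and for multinomial $W$,
$$n^{-1/2}\sum_ig_i=o_2(1),\qquad g_i=W_i\,\xi(O_i)\{\Phi(\nu_i)-\mu_z(t,X_i)\}. \tag{12}$$
The argument is the leave-two-out device of Wager et al. (2016). Lemmas 1 and 2 give $Eg_1^2\to0$.

Define $g_i^{-j}$ by using $\nu_i^{-j}$ in place of $\nu_i$. Given $W$, the term $g_i^{-j}$ does not involve $O_j$, while both $g_j$ and $g_j^{-i}$ integrate to zero over $O_j$. Hence
$$Eg_1g_2=E\{(g_1-g_1^{-2})(g_2-g_2^{-1})\}.$$
On $\mathcal E$, each factor is $\lesssim W_1W_2\kappa_{12}$ in size, by (3). Thus $n|Eg_1g_2|\lesssim v_n+o(1)$, which proves (12).

We may therefore replace $p_{zi}$ by $\mu_z(t,X_i)$ in (10). Now apply Lemma 4 and the identities (8) and (9) with $\beta\equiv0$. For the original estimator and the grouped bootstrap, this gives
$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_iW_i\phi_k(O_i)+o_2(1).$$
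Both expansions follow. The remaining claims are the central limit theorem and its bootstrap version for the bounded, centered variable $\phi_k$. ∎

### Proof of Theorem 2

For the ordinary bootstrap, (10) contains the additional term $(\mathcal L_1-\mathcal L_0)/n$, where
$$\mathcal L_z(W)=\sum_iW_i\,\xi_z(O_i)\{\Phi_z(\nu_i^+)-\Phi_z(\nu_i)\}.$$
Its mean can be large, but we can linearize its fluctuations. Fix $z$ and put
$$F(W)=\mathcal L(W)-\sum_iW_i\big\{\xi(O_i)\Gamma_{W_i-1}(O_i)+\lambda(X_i)\bar\Psi(X_i,O_i)\big\}.$$
We claim that
$$E\,\mathrm{Var}^*F=o(n). \tag{13}$$

Apply the Efron–Stein (1981) inequality to the $n$ draws, and use the exchangeability of the records. It is then enough to show that $F(W+\mathbf e_1)-F(W)=o_2(1)$, where $W$ counts $n-1$ draws and $\mathbf e_1$ adds a copy of record 1. Steps 1–3 prove this.

*Step 1: the term $i=1$.* Adding the copy does not change $\nu_1$. By Lemmas 1 and 2, for each $m$,
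$$\Phi(\nu_1+m\epsilon_n\delta_{O_1})-\Phi(\nu_1)-\Gamma_m(O_1)\to0\quad\text{in probability}.$$
These differences are bounded, and $W_1$ has bounded moments. The increment of the first term of $\mathcal L$ therefore equals that of $W_1\xi(O_1)\Gamma_{W_1-1}(O_1)$, up to $o_2(1)$. It remains to show that the other terms of $\mathcal L$ change by $\lambda(X_1)\bar\Psi(X_1,O_1)+o_2(1)$.

*Step 2: replacing the local measures.* On $\mathcal E$, (3) shows that this change is $\sum_{i\ne1}\kappa_{i1}\hat U_i$, where
$$\hat U_i=W_i\xi(O_i)\big\{D(O_1;\nu_i^+,\nu_i^++\kappa_{i1}\delta_{O_1})-D(O_1;\nu_i,\nu_i+\kappa_{i1}\delta_{O_1})\big\}.$$
Compare this with
$$U_i=W_i\xi(O_i)\big\{\dot\Phi(O_1;\bar\nu_{X_i}+(W_i-1)\epsilon\delta_{O_i})-\dot\Phi(O_1;\bar\nu_{X_i})\big\}.$$
On $\mathcal E$, both are $\lesssim W_i$ in size.

Let $Q_n$ be the probability measure with density $\kappa_{21}/E\kappa_{21}$. Under $Q_n$ the law of $W$ is unchanged. By Condition 2(a), the joint law of $(W,O_2,\dots,O_n)$ has a bounded density with respect to its original law. Hence Lemma 2 gives $\|\nu_2^{-1}-\bar\nu_{X_2}\|\to0$ in $Q_n$-probability. Also $E_{Q_n}\kappa_{21}\lesssim v_n\to0$.

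Lemma 1 now gives $1_{\mathcal E}(\hat U_2-U_2)\to0$ in $Q_n$-probability, and hence in $L^1(Q_n)$. Since $nE\kappa_{21}$ is bounded,
$$1_{\mathcal E}\sum_{i\ne1}\kappa_{i1}|\hat U_i-U_i|\to0\quad\text{in }L^1. \tag{14}$$

The left side is $\lesssim\sum_{i\ne1}\kappa_{i1}W_i$. Given $(W,X_1)$, this last sum has a bounded mean, and its expected conditional variance is $O(v_n)$. Its square is therefore uniformly integrable, so (14) holds in $L^2$.

*Step 3: averaging over neighbours.* Given $(W,O_1)$, the variables $\kappa_{i1}U_i$ are independent. The expected conditional variance of their sum is $O(v_n)$. Its conditional mean is
$$\frac1n\sum_{i\ne1}W_i\cdot n\int\kappa(x,X_1)\Psi_{W_i-1}(x,O_1)\,P_X(dx),$$
where $P_X$ here denotes the marginal law of $X$.

For each fixed $m$, the factor $n\int\kappa\Psi_m\,dP_X$ tends in probability to $\lambda(X_1)\Psi_m(X_1,O_1)$, by Condition 2(a), Condition 2(c) and Lemma 3. These factors are uniformly bounded. The weights $n^{-1}\sum_{i\ne1}W_i1(W_i=m+1)$ tend to $P(J=m)$ and sum to at most one. The conditional mean therefore tends to $\lambda(X_1)\bar\Psi(X_1,O_1)$ in $L^2$. This proves (13).

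*Step 4: collecting terms.* The quantities $\Gamma_m$ and $\bar\Psi(X,O)$ vanish outside the subject's own arm. By (10), (12) and (13), each copy of a record with $W_i=m+1$ contributes
$$\tau_X+A\{\rho I-\rho^{(k)}S(t)\}+(2Z-1)\{\xi_Z\Gamma_m+\lambda(X)\bar\Psi(X,O)\}$$
to the fluctuation of $n\tilde\tau$. By (4), (5), (8) and (9), this equals
$$\tau_X-\int q\{1-c_k(\beta_m-\bar\beta)\}\,dM-\int h_{k,m}\,dM_C .$$
Add the term from Lemma 4 and use $\sum_iW_i=n$. This gives (1). Subtracting conditional means does not increase $L^2$ norms, so the expansion follows.

*Step 5: the limit law.* Put $f(m,o)=m\psi_{k,m-1}(o)$. Then $|f(m,\cdot)|\lesssim m$, and $Ef(m,O)=0$ for every $m$.

Continue the sequence of draws, and let $\tilde W$ count the draws up to an independent Poisson($n$) number. The $\tilde W_i$ are i.i.d. Poisson(1), and $P(W_1\ne\tilde W_1)\le n^{-1/2}$. Conditioning on both count vectors gives
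$$E\Big[n^{-1/2}\sum_i\{f(W_i,O_i)-f(\tilde W_i,O_i)\}\Big]^2=E\{f(W_1,O_1)-f(\tilde W_1,O_1)\}^2\to0.$$

Given the data, the variables $f(\tilde W_i,O_i)$ are independent with uniformly bounded third moments. Their average variance is $n^{-1}\sum_iV\{\psi_{k,\cdot}(O_i)\}$, which tends to $\sigma_{*k}^2$. Lyapunov's theorem gives the conditional limit law. The conditional variance also converges, because all remainders are $o_2(1)$. ∎

### Proof of Theorem 3

**Lemma 5.** *Let $0=a_0\le a_1\le\dots\le1$. Then*
$$\frac1{e-1}\le V(1-a+\bar a)\le1,\qquad V(1-a)+\mathrm{Cov}(J,a_J)^2\le1 .$$
*Moreover, $V(1-a+\bar a)<1$ unless $a\equiv0$.*

*Proof.* Put $g=1-a+\bar a$, so that $\bar g=1$. By the Cauchy–Schwarz inequality,
$$1\le E\{(J+1)g_J^2\}\;E\{(J+1)^{-1}\}=\{V(g)+1\}(1-e^{-1}).$$
This is the lower bound.

The two quantities to be bounded above are convex in $a$ and equal one at $a\equiv0$. Every admissible $a$ is a mixture of zero and the steps $a_m=1(m\ge j)$, $j\ge1$. It is therefore enough to treat a step.

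For a step, let $s=P(J\ge j)$ and $c=\mathrm{Cov}(J,a_J)=P(J=j-1)$. Using $E\{(J+1)a_J\}=c+2s$, we get
$$V(1-a+\bar a)=1-c-2cs+2s(1-s),\qquad V(1-a)+c^2=1-s^2-c+c^2.$$
The second expression is at most one. The first equals $1-e^{-1}$ for $j=1$, and $1+e^{-1}-4e^{-2}<1$ for $j=2$. For $j\ge3$ we have $s\le c\sum_{l\ge1}j^{-l}\le c/2$, so it is again less than one. ∎

Part (a) of the theorem holds because $\beta\equiv0$ and $V(1)=1$.

For (b) and (c), the three components of (1) are orthogonal, also across different values of $m$. Since $V$ is a quadratic form, the martingale isometry gives
$$\sigma_{*k}^2=\mathrm{Var}(\tau_X)+E\int_0^{t_0}q^2\theta_k\,\mathcal Y\,d\Lambda+E\int_0^{t_0}V(h_{k,\cdot}-E_u\bar h_k)\,\mathcal Y\,d\Lambda_C, \tag{15}$$
where $\theta_k=V\{1-c_k(\beta-\bar\beta)\}$. The variance $\sigma_k^2$ is the same expression with $\beta\equiv0$.

If $\ell<\infty$, Lemma 5 with $a=c_k\beta$ gives $1/(e-1)\le\theta_k<1$ everywhere. For $k=2$, the other two terms of (15) do not involve $\beta$. This proves (b).

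For (c), it remains to show that the last term of (15) is at most its value at $\beta\equiv0$. Fix $u$, and write
$$h=q(1-S),\qquad s=E_u\{h(1-\bar b)\},\qquad c=\mathrm{Cov}(J,b_J).$$
Since $\mathrm{Cov}\{J,J(1-b_{J-1})\}=1-\bar b-c$, we have
$$\begin{aligned}E_uV\{h(1-b)-s\}&=E_u\{h^2V(1-b)\}-s^2+2sE_u(hc)\\&\le E_u\big[h^2\{V(1-b)+c^2\}\big]\le E_uh^2 .\end{aligned}$$
The first inequality uses $2sx-s^2\le x^2$ and Jensen's inequality. The second is Lemma 5.

If $\mu_1=\mu_0$, then $Z$ is independent of $(X,Y)$ up to time $t_0$, and $h$ is $A$ times a function of $X$. Hence $E_uh=0$. So $E_uh^2=E_u(h-E_uh)^2$, which is the value at $\beta\equiv0$. ∎

### Proof of Theorem 4

(a) Let $\hat\xi_z$ be $\xi_z$ with the bootstrap estimates of $\alpha_z$ and $G$. On $\mathcal E$, (3) gives
$$\hat\tau_k^*(t)-\hat\tau_k^\circ(t)=\epsilon_n\sum_z(2z-1)\,\frac1n\sum_iW_i(W_i-1)\,\hat\xi_z(O_i)\,D_z(O_i;\nu_i,\nu_i^+).$$
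Since $\epsilon_n\to0$, Lemmas 1 and 2 and (2) show that the inner average tends in probability to $E\{\xi_z\dot\Phi_z(O;\bar\nu_X)\}$. This expectation is zero by (7).

On an event of probability tending to one, the inner average is $\lesssim n^{-1}\sum_iW_i^2$ uniformly in $t$. We may therefore integrate over $t$. This gives $\hat\tau_k^*-\hat\tau_k^\circ=o_p(1/\ell_n)=o_p(n^{-1/2})$, and Theorem 1 yields the coverage statement.

(b) *The example.* Let $X=(X^0,X^1,\dots)$ have independent coordinates, where $X^0$ is a fair coin and the others are uniform on $[0,1]$. There is no censoring before $t_0$, so $\hat\tau_2=\hat\tau_3$. Let $\mu_0\equiv1$ on $[0,t_0]$. Let $\mu_1$ depend on $x$ only through $x^0=b$, with $\mu_1(t_0,x)=s_b$ and $0<s_0<s_1<1$.

Put $L=\lceil n/\ell_n\rceil$ and $\eta_n=(\ell_n/\sqrt n)^{1/2}\to0$. Each tree selects one of $X^1,\dots,X^n$ uniformly at random and proceeds as follows.

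- With probability $1-\eta_n$, it splits on $X^0$. It then cuts the selected coordinate into $L$ equal intervals if $X^0=0$, and into $2L$ equal intervals if $X^0=1$.
- With probability $\eta_n$, it ignores $X^0$ and cuts the selected coordinate into $L$ equal intervals.

Condition 2(a) holds with $\lambda(x)=\lambda_b$, where $\lambda_0=1/2$ and $\lambda_1=1/4$. The quantity in Condition 2(c) is $O(\eta_n)$. Also $E\{K_n(x,X)^2\}\le L^{-2}+(nL)^{-1}$, so $v_n=O(1/n)$ and Condition 2(b) holds.

*The shift.* Here $\Phi_1(\nu)=\nu(Z=1,Y>t_0)/\nu(Z=1)$. Consequently, with probability tending to one,
$$\hat\tau_k^*-\hat\tau_k^\circ=-\frac{\hat\alpha_0}{\hat\alpha_1}\,\epsilon_nR_n,\qquad R_n=\frac1n\sum_i\frac{W_i(W_i-1)Z_i\{I_i-\Phi_1(\nu_i)\}}{\nu_i(Z=1)+(W_i-1)\epsilon_n}.$$

Write $P_b$ for $P_x$ when $x^0=b$, and define
$$\tilde\nu_b=\frac{n}{\ell_nL}\Big\{(1-\eta_n)\lambda_bP_b+\frac{\eta_n}2(P_0+P_1)\Big\}.$$
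The first part of the proof of Lemma 2 gives $E\|\nu_i-\tilde\nu_{X_i^0}\|^2=O(1/n)$. On $\mathcal E$, replacing $\nu_i$ by $\tilde\nu_{X_i^0}$ therefore changes $R_n$ by $O_p(n^{-1/2})$. After this replacement the summands are independent given $W$, so their average is within $O_p(n^{-1/2})$ of its conditional mean.

Now
$$s_b-\Phi_1(\tilde\nu_b)=\frac{\eta_n(s_b-s_{1-b})}{2\{(1-\eta_n)\lambda_b+\eta_n\}}.$$
Since $\sqrt n\,\eta_n\to\infty$, it follows that, in probability,
$$\frac{R_n}{\eta_n}\to\frac{\alpha_1(s_1-s_0)}4\{\varphi(\lambda_1)-\varphi(\lambda_0)\},\qquad \varphi(x)=E\frac{J}{x(\alpha_1x+J\epsilon)}.$$
The limit is positive because $\varphi$ is strictly decreasing.

Finally, $\sqrt n\,\epsilon_n\eta_n=1/\eta_n\to\infty$. By Theorem 1, both $\hat\tau_k$ and $\hat\tau_k^\circ$ are within $O_p(n^{-1/2})$ of $\tau$. Hence $\sqrt n(\hat\tau_k^*-\tau)\to-\infty$ in probability, and so does each of its fixed conditional quantiles. With probability tending to one, the percentile interval lies below $\tau$. The basic interval is its reflection about $\hat\tau_k$ and lies above $\tau$. ∎
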